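# THE INTERSECTION RADIUS OF WEAK STRICTLY POSITIVE REAL REGIONS AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Yu design robust strictly positive real (SPR) transfer functions by first finding a common point of the weak SPR (WSPR) regions. This paper determines how close a family must be to a single polynomial for such a point to be guaranteed. Consider $m$ monic polynomials of order $n\ge3$, each within relative distance $\varepsilon<1$ of one monic Hurwitz polynomial on the imaginary axis. Their SPR regions always intersect. We show that, up to absolute constants, the largest $\varepsilon$ that forces their WSPR regions to intersect is
$$\min\Big\{m,\ \ln n\cdot\ln\Big(2+\frac{\min(m,n)}{\ln n}\Big)\Big\}^{-1/2}.$$
Thus the method can fail for arbitrarily close polynomials when $m$ and $n$ are both large. For fixed $m$ and large $n$, the threshold lies between $1/\sqrt m$ and $2/\sqrt{m+2}$. For families of unrestricted size, the corresponding threshold for phase deviation has order $1/\ln n$.

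## 1 Introduction

Robust SPR design asks for one numerator whose ratio with every member of a polynomial family is SPR. The problem arose in adaptive identification [2]. Anderson et al. solved it with filters of unrestricted order [3]. Hollot, Huang and Xu treated families with a common even or odd part [4], Bianchini, Tesi and Vicino treated ellipsoids [5], and Henrion gave a formulation by linear matrix inequalities [6].

Wang and Yu [1] proposed searching first for a numerator of order $n-1$. Its feasible set, the WSPR region, is bounded, and their Theorem 4 turns a common WSPR numerator into a common SPR numerator. They gave three cubics with no common WSPR numerator, and found a common SPR numerator for these cubics in [7]. Hence the unconditional converse of their theorem is false. The route through order $n-1$ was nevertheless used for stable segments of every order [8]; see [9] for another proof of the segment theorem. The conjecture on interval families that closes [1] is also settled. For monic families it holds up to order nine and fails from order ten [10,11].

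These results do not say whether the WSPR method fails only on barely feasible problems. One might expect it to succeed whenever some numerator brings all the ratios within, say, one percent of the constant $1$. We construct examples showing that no fixed percentage suffices. We also prove an existence theorem that matches the examples up to absolute constants, for every order $n\ge3$ and every family size. To our knowledge, neither the vanishing of this threshold nor its rate was previously known.

## 2 Preliminaries

Let $H^n$ be the set of real Hurwitz polynomials of order $n$. Throughout, $n\ge3$ and $F=\{a_1,\dots,a_m\}\subset H^n$ consists of monic polynomials.

**Definition 1** [1] Let $a\in H^n$, and let $c$ be a real polynomial with $\mathrm{Re}[c(j\omega)/a(j\omega)]>0$ for all $\omega\in\mathbb R$. Then $c/a$ is *SPR* if $c$ has order $n$, and *WSPR* if $c$ has order $n-1$. The monic WSPR numerators of $a$ form a convex set $\Omega^W_{1a}\subset\mathbb R^{n-1}$.

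**Definition 2** For $0<\varepsilon<1$, the family $F$ is *$\varepsilon$-tight* if some monic $b\in H^n$ satisfies
$$|a_i(j\omega)/b(j\omega)-1|\le\varepsilon\qquad\text{for all }i\text{ and all }\omega\in\mathbb R.$$
In that case $b/a$ is SPR for every $a$ in the convex hull of $F$.

**Definition 3** The *intersection radius* $\varepsilon(n,m)$ is the supremum of those $\varepsilon\in(0,1)$ for which every $\varepsilon$-tight family of order $n$ with at most $m$ members has $\bigcap_i\Omega^W_{1a_i}\ne\emptyset$.

We use Helly's theorem, the minimax theorem, spectral factorization and the following facts.

**Property 1** If $a\in H^n$ is monic and $c$ is real of order less than $n$, then $\frac1\pi\int_{\mathbb R}\mathrm{Re}[c(j\omega)/a(j\omega)]\,d\omega$ is the coefficient of $s^{n-1}$ in $c$. This follows by closing the contour in the right half-plane. A positive real part therefore forces order exactly $n-1$ and a positive leading coefficient.

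**Property 2** (Boole's identity; see [12]) For a finitely supported measure $\mu$ on $\mathbb R$, put
$$C\mu(t)=\sum_x\frac{\mu(\{x\})}{t-x}.$$
If $\mu\ge0$ has mass $\|\mu\|$ and $y>0$, then $\{t:|C\mu(t)|\ge y\}$ has length $2\|\mu\|/y$.

**Property 3** (see [13]) Let $2\le q<\infty$. A finite martingale in $\mathbb C^m$ with initial value $\Delta_0$, increments $\Delta_1,\Delta_2,\dots$ and final value $Y$ satisfies
$$\mathbb E\|Y\|_q^2\le(q-1)\sum_{k\ge0}\mathbb E\|\Delta_k\|_q^2 .$$
Indeed, $t\mapsto\|x+ty\|_q^2$ has second derivative at most $2(q-1)\|y\|_q^2$, and the first-order terms have mean zero.

Our problem is to estimate $\varepsilon(n,m)$ from both sides.

## 3 Families with Intersecting WSPR Regions

Let $Z$ be a finite multiset in the open upper half-plane, and put $d_Z(\omega)=\prod_{z\in Z}(\omega-z)$. Define two classes of functions on $\mathbb R$:
$$\mathcal G(Z)=\{g=p/d_Z:\ \deg p<|Z|,\ |g|\le1\},$$
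$$\mathcal M(Z)=\{\Phi=Q/|d_Z|^2:\ \deg Q<2|Z|,\ 0\le\Phi\le1\}.$$
Here $p$ is a complex polynomial and $Q$ is a real one. The set $\mathcal M(Z)$ is compact and convex, increases with $Z$, and equals $\{|g|^2:g\in\mathcal G(Z)\}$. If $Z_1,Z_2,\dots$ are disjoint parts of $Z$ and $\Phi_k\in\mathcal M(Z_k)$, then
$$\max_k\Phi_k\ \le\ 1-\prod_k(1-\Phi_k)\ \in\ \mathcal M(Z).\tag{1}$$

For monic $b\in H^n$, define $Z_b$ by $b(j\omega)=j^nd_{Z_b}(\omega)$. The first lemma reduces design to finding a majorant in $\mathcal M(Z_b)$. Its factorization is of the kind used in Kalman's return difference identity [14].

**Lemma 1** Let $b\in H^n$ be monic, and suppose $\varphi_i(\omega)=\arg[a_i(j\omega)/b(j\omega)]\in(-\pi/2,\pi/2)$. If $\sin^2\varphi_i\le\gamma\Phi$ for all $i$, where $\Phi\in\mathcal M(Z_b)$ and $0\le\gamma<1$, then $\bigcap_i\Omega^W_{1a_i}\ne\emptyset$.

**Proof** Both $\sin^2\varphi_i$ and $|b(j\omega)|^2$ are even, so we may replace $\Phi$ by its even part. For small $\eta>0$, the function $\Psi=\gamma\Phi+\eta/|b(j\omega)|^2$ satisfies $\sin^2\varphi_i<\Psi<1$. Factor
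$$|b(j\omega)|^2(1-\Psi(\omega))=|h(j\omega)|^2$$
with $h$ real and monic of order $n$. Put $c=b-h$ and $f=c(j\omega)/b(j\omega)$. Since $|1-f|^2=1-\Psi$, we have $f\neq0$ and
$$2\,\mathrm{Re}f=|f|^2+\Psi\ge2|f|\sqrt\Psi .$$
Thus $\cos(\arg f)>|\sin\varphi_i|$, which gives $|\arg f-\varphi_i|<\pi/2$. Hence $\mathrm{Re}[c/a_i]>0$ on the imaginary axis, and Property 1 applies. ∎

We need three lemmas to construct the majorant. For $z=u+jv$, write
$$\beta_z(\omega)=\frac{\omega-\bar z}{\omega-z}=e^{j\psi_z(\omega)},\qquad \psi_z(\omega)=2\arctan\frac{v}{\omega-u},\qquad\psi_z(u)=\pi,$$
and put $D_Z=\sum_{z\in Z}\psi_z$. Each $\psi_z$ decreases on every interval that avoids $u$.

**Lemma 2** Some $\Phi\in\mathcal M(Z)$ satisfies $\min(2,|D_Z|)\le8\sqrt\Phi$.

**Proof** Write $D=D_Z$ and $V=\sum_z\psi_z^2$. For $0\le t\le1$, let $f_t=\prod_z(1-t+t\beta_z)$. Then $(1-f_t)/2\in\mathcal G(Z)$. By convexity and (1), both
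$$\Phi_1=\frac14\int_0^1|1-f_t|^2dt\qquad\text{and}\qquad\Phi_2=1-\prod_z\Big(1-\frac{|1-\beta_z|^2}4\Big)$$
belong to $\mathcal M(Z)$. Since $\sin^2(\psi_z/2)\ge\psi_z^2/\pi^2$,
$$\Phi_2\ge1-e^{-V/\pi^2}\ge\min(V,8)/16.$$

The error bound for linear interpolation gives $|1-t+t\beta_z-e^{jt\psi_z}|\le\psi_z^2/8$. Hence $|f_t-e^{jtD}|\le V/8$. Also
$$\int_0^1|1-e^{jtD}|^2dt=2\Big(1-\frac{\sin D}D\Big)\ge\frac14\min(2,|D|)^2 .$$
The triangle inequality in $L^2[0,1]$ now yields
$$\min(2,|D|)\le4\sqrt{\Phi_1}+\min(2,V/4)\le4\sqrt{\Phi_1}+4\sqrt{\Phi_2}.$$
Take $\Phi=(\Phi_1+\Phi_2)/2$. ∎

The next lemma is a case of Potapov's factorization [15]. We include the proof because the freedom to order the poles is essential.

**Lemma 3** Let $g\in\mathcal G(Z)$, and let $z_1,\dots,z_n$ be any ordering of $Z$. There are rank-one orthogonal projections $P_k$ on $\mathbb C^2$ such that $g$ is the second entry of
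$$\Theta_1\cdots\Theta_n\,(1,0)^T,\qquad\Theta_k=I+(\beta_{z_k}-1)P_k .$$

**Proof** Write $g=p/d_Z$ and $|d_Z|^2-|p|^2=|r|^2$, with $r$ monic of degree $n$. The vector $w=(r,p)^T$ satisfies the polynomial identity
$$w(\bar\zeta)^*w(\zeta)=d_Z(\zeta)\overline{d_Z(\bar\zeta)}.$$
So $w(z_1)\perp w(\bar z_1)$, and we can choose $P_1$ with $P_1w(z_1)=w(z_1)$ and $P_1w(\bar z_1)=0$. Then
$$w_1=\frac{P_1w}{\omega-\bar z_1}+\frac{(I-P_1)w}{\omega-z_1}$$
is a polynomial vector, and $w/d_Z=\Theta_1w_1/d_{Z\setminus\{z_1\}}$. The matrix $\Theta_1$ is unitary on $\mathbb R$ and tends to $I$ at infinity. Hence $w_1/d_{Z\setminus\{z_1\}}$ again has norm one and tends to $(1,0)^T$. Repeat with $z_2,\dots,z_n$. ∎

**Lemma 4** Let $\mu$ be a finitely supported probability measure on $\mathbb R$, and put $S^2=\max_{\Phi\in\mathcal M(Z)}\int\Phi\,d\mu$. For any finite collection of disjoint intervals $J$ and any functions $g_J\in\mathcal G(Z)$,
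$$\sum_J\min_{\kappa\in\mathbb C}\int_J|g_J-\kappa|^2d\mu\le34^2S^2 .$$

**Proof** Fix $J$ with $\mu(J)>0$, and let $Z_J=\{z\in Z:\mathrm{Re}\,z\in J\}$. Apply Lemma 3 with $Z_J$ placed first. Then $g_J$ is an entry of $\Theta v$, where $\Theta$ is the product of the factors from $Z_J$ and the unit vector $v$ contains the other factors.

Put $D=D_Z-D_{Z_J}$ and $\rho=\min(2,|D|)$. By Lemma 2,
$$\rho\le8\sqrt{\Phi_0}+8\sqrt{\Phi_J},$$
where $\Phi_0\in\mathcal M(Z)$ is independent of $J$ and $\Phi_J\in\mathcal M(Z_J)$.

Let $y$ minimize $\rho$ on $J\cap\operatorname{supp}\mu$, and put $\xi=v(y)$. All $\psi_z$ with $z\notin Z_J$ decrease on $J$. Telescoping the unitary factors therefore gives, for $\omega\in J\cap\operatorname{supp}\mu$,
$$|v(\omega)-\xi|\le\min\big(2,|D(\omega)-D(y)|\big)\le\rho(\omega)+\rho(y)\le2\rho(\omega).$$
Moreover $\Psi_J=|\Theta\xi-\xi|^2/4$ belongs to $\mathcal M(Z_J)$. At the same points we obtain
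$$|\Theta v-\xi|\le16\sqrt{\Phi_0}+16\sqrt{\Phi_J}+2\sqrt{\Psi_J}.$$

The parts $Z_J$ are disjoint. By (1), one member of $\mathcal M(Z)$ dominates all the $\Phi_J$, and another dominates all the $\Psi_J$. Take $\kappa$ to be the second entry of $\xi$ and apply Minkowski's inequality in $L^2(\mu)$. ∎

We combine these estimates by a dyadic argument in the style of Rademacher and Menshov. Martingales are used for a related maximum over finitely many multipliers in [16].

**Theorem 1** Let $|Z|=n$, and put
$$A=1+34^2\lceil\log_22n\rceil,\qquad\Gamma(n,m)=\min\{m,\ eA(1+2\ln^+(m/A))\}.$$
For any $g_1,\dots,g_m\in\mathcal G(Z)$, some $\Phi\in\mathcal M(Z)$ satisfies $\max_i|g_i|^2\le\Gamma(n,m)\Phi$ on $\mathbb R$.

**Proof** The factor $m$ is obtained from $\Phi=\frac1m\sum_i|g_i|^2$. Let $\Gamma$ denote the other factor.

A nonnegative polynomial of degree less than $2n$ has degree at most $2n-2$. So $\mathcal M(Z)$ lies in a space of dimension $2n-1$. Each frequency imposes a closed convex constraint on this compact set, and by Helly's theorem it suffices to satisfy any $2n$ of them. By the minimax theorem, it then suffices to prove
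$$\int\max_i|g_i|^2d\mu\le\Gamma S^2\tag{2}$$
for every probability measure $\mu$ with at most $2n$ atoms, where $S$ is as in Lemma 4.

Split the support of $\mu$ into two runs of consecutive points of nearly equal size, and repeat within each run. After $\lceil\log_22n\rceil$ rounds all runs are singletons. The conditional expectations of $Y=(g_1,\dots,g_m)$ on these partitions form a martingale. Call its initial value $\Delta_0$ and its increments $\Delta_k$. Orthogonality gives
$$\sum_{k\ge0}\int\|\Delta_k\|_2^2\,d\mu=\sum_i\int|g_i|^2d\mu\le mS^2 .$$

On a run $J$ split in round $k$, the increment $\Delta_k$ is a fixed vector times a scalar function. Consequently
$$\int_J\|\Delta_k\|_\infty^2d\mu=\max_i\int_J|\Delta_{k,i}|^2d\mu\le\max_i\min_\kappa\int_J|g_i-\kappa|^2d\mu .$$
Apply Lemma 4 in each round, with the maximizing $g_i$ on each run. Since $\|\Delta_0\|_\infty\le S$, we get
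$$\sum_{k\ge0}\int\|\Delta_k\|_\infty^2\,d\mu\le AS^2.$$

Property 3, the bound $\|y\|_q^q\le\|y\|_2^2\|y\|_\infty^{q-2}$ and Hölder's inequality now give
$$\int\|Y\|_\infty^2d\mu\le(q-1)\sum_{k\ge0}\int\|\Delta_k\|_q^2d\mu\le(q-1)A(m/A)^{2/q}S^2 .$$
The choice $q=2+2\ln^+(m/A)$ proves (2). ∎

**Theorem 2** If $F$ is $\varepsilon$-tight and $\varepsilon^2\,\Gamma(n,\min(m,n))<1$, then $\bigcap_i\Omega^W_{1a_i}\ne\emptyset$.

**Proof** By Helly's theorem in $\mathbb R^{n-1}$, we may assume $m\le n$. The functions $g_i=(a_i(j\omega)/b(j\omega)-1)/\varepsilon$ belong to $\mathcal G(Z_b)$, and $|\sin\varphi_i|\le\varepsilon|g_i|$. Apply Theorem 1 and Lemma 1. ∎

## 4 Families with No Common WSPR Numerator

Our examples are lightly damped, and their members differ only in the damping of the modes. To serve all members, a monic WSPR numerator needs a large coefficient of $s^{n-2}$. We make these requirements add up over many frequency scales until they exceed the bound imposed at infinite frequency. The argument is first carried out for measures.

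Fix $n$ and $\delta\in(0,1)$.

**Definition 4** A *configuration* $\mathcal C$ consists of a finitely supported probability measure $\sigma$ on $\mathbb R$ and finitely many *patterns* $\chi_i:\operatorname{supp}\sigma\to\{-1,1\}$. A *screen* for $\mathcal C$ on an open interval $I$ is a measure $\tau\ge0$ on $\mathbb R$, supported on at most $n$ points and of mass at most one, such that
$$|C(\sigma-\tau)(t)|\ge\delta\,|C(\chi_i\sigma)(t)|\tag{3}$$
for every $i$ and every $t\in I$ outside the atoms. Let $\nu(\mathcal C)$ be the supremum of $1-\|\tau\|$ over all screens on $\mathbb R$, or $0$ if there are none.

By continuity, it is enough to check (3) on a dense set. Every sequence of screens has a subsequence along which the masses of the atoms converge and their positions converge in $\mathbb R\cup\{\infty\}$. Its *limit* is the measure formed by the atoms with finite limiting position. The transforms $C\tau$ then converge outside a finite set, and the total mass cannot increase in the limit.

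An *$(r,y,w)$-copy* of $\mathcal C$ is its image under $x\mapsto y+rx$, with all masses multiplied by $w>0$.

**Lemma 5** Let $r\to0$ along a sequence. Suppose that, in a fixed open interval $I\ni y$, the measure of $\mathcal C_r$ and some of its patterns form an $(r,y,w)$-copy of $\mathcal C$. If $\tau$ is a limit of screens $\tau_r$ for $\mathcal C_r$ on $I$, then
$$\tau(\{y\})\ge w(1-\nu(\mathcal C)).$$

**Proof** Map $\tau_r/w$ by $x\mapsto(x-y)/r$, and pass to a further limit $\tau'$. Atoms that stay finite under this map tend to $y$, so $w\|\tau'\|\le\tau(\{y\})$.

Evaluate (3) at $y+rt$, multiply by $r/w$, and let $r\to0$. Atoms that escape to infinity contribute nothing, and we obtain (3) for $\mathcal C$ and $\tau'$ on $\mathbb R$. Thus either $\|\tau'\|>1$ or $\tau'$ is a screen. In both cases $\|\tau'\|\ge1-\nu(\mathcal C)$. ∎

For $N\ge2$ and small $r$, let $\mathcal C^{N,r}$ be the union of the $(r,y,1/N)$-copies of $\mathcal C$ for $y=1,\dots,N$. Each old pattern is repeated on all copies. We add $N-1$ new patterns: the $l$-th is $1$ on the copies $y\le l$ and $-1$ on the others.

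**Lemma 6** Put $\nu=\nu(\mathcal C)$ and $\nu'=\limsup_{r\to0}\nu(\mathcal C^{N,r})$, and suppose $\nu'>0$.

(a) If $N=2$, then $\nu'^2\le\nu^2-\delta^2/2$.

(b) For every $N\ge2$, we have $\nu'\le\nu-\min(\lambda/240,\ \lambda^2/480)$, where $\lambda=\delta\ln N$.

**Proof** Choose screens, along a sequence $r\to0$, whose masses tend to $1-\nu'$. Let $\tau$ be a limit. By Lemma 5, $N\tau$ has mass at least $1-\nu$ at each of $1,\dots,N$. Removing that much from each point leaves a measure $\mu\ge0$ with $\|\mu\|\le N(\nu-\nu')$.

Put $L(t)=\sum_{y=1}^N1/(t-y)$. In the limit, the new patterns give
$$|\nu L(t)-C\mu(t)|\ge\delta\,\Big|\sum_{y\le l}\frac1{t-y}-\sum_{y>l}\frac1{t-y}\Big|,\qquad1\le l<N.\tag{4}$$

(a) An affine change of variable moves the two points to $\pm1$. Multiplying (4) by $|t^2-1|$ gives $|R|\ge2\delta$, where
$$R(t)=\alpha t+\beta+\sum_x\frac{\mu(\{x\})(1-x^2)}{t-x},\qquad\alpha=2\nu-\|\mu\|\ge2\nu'>0,$$
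and $\beta$ is real. The function $R$ is negative near $-\infty$, positive near $+\infty$, and changes sign only at poles. So it has a pole, its residues alternate in sign, and the first and last are positive.

A residue is positive exactly when its pole lies in $(-1,1)$. Hence there is exactly one pole $x$, with residue $0<\gamma\le\|\mu\|$. The minimum of $R$ to the right of $x$ exceeds its maximum to the left by $4\sqrt{\alpha\gamma}$. Therefore $\alpha\|\mu\|\ge\alpha\gamma\ge\delta^2$, and
$$\nu^2-\nu'^2\ge\nu^2-\frac{\alpha^2}4=\frac{\|\mu\|}2\Big(\nu+\frac\alpha2\Big)\ge\frac{\alpha\|\mu\|}2\ge\frac{\delta^2}2 .$$

(b) On $(l,l+1)$, the right side of (4) equals $\delta\sum_y|t-y|^{-1}$, which is at least $\lambda$. There are at least $N/3$ integers $l$ in $[N/4,3N/4]$. For such $l$ and $0<x<1$,
$$L(l+x)=\frac1x-\frac1{1-x}+\sum_{k=1}^{l-1}\frac1{k+x}-\sum_{k=1}^{N-l-1}\frac1{k+1-x}.$$
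The two sums are within $1$ of $\ln l$ and $\ln(N-l)$ respectively, so they differ by at most $2+\ln3<3.1$. Thus $L(l+\frac16)>1$ and $L(l+\frac56)<-1$. Between these points, $|L'|\le\pi^2/\sin^2\pi x<40$.

Put $h=\min(1,\lambda/2)$. It follows that $\{t\in[1,N]:|L(t)|\le h\}$ has length at least $Nh/60$. Almost everywhere on this set, (4) and $\nu\le1$ give $|C\mu|\ge\lambda/2$. By Property 2, $4\|\mu\|/\lambda\ge Nh/60$. Hence $\nu-\nu'\ge\lambda h/240$. ∎

We now pass from configurations to polynomials.

**Lemma 7** Suppose $\mathcal C$ has $p\le n/2$ atoms and $k$ patterns, and $\nu(\mathcal C)<\delta$. For every $\varepsilon\in(\delta,1)$, there is an $\varepsilon$-tight family of order $n$ with at most $2k+1$ members and no common WSPR numerator.

**Proof** *The measure.* Take an $(r,1,w)$-copy of $\mathcal C$. Spread the remaining mass $1-w$ over $\lceil n/2\rceil-p$ fixed points of $[0,\infty)\setminus\{1\}$, using the point $0$ exactly when $n$ is odd. Extend the patterns by $1$ at these points.

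If there are no extra points, take $w=1$. Otherwise choose $w<1$ so that $w(1-\nu(\mathcal C))>1-\delta$ still holds. By Lemma 5, we can fix $r$ so small that this configuration has no screen on $(0,\infty)$ of mass at most $1-\delta$. Call its measure $\sigma$ and its atoms $t_l\ge0$.

*The family.* Let
$$E(s)=s^{\,n-2\lfloor n/2\rfloor}\prod_{t_l>0}(s^2+t_l).$$
For $\eta>0$ and a measure $\rho$ with positive masses $\rho_l$ at the points $t_l$, put
$$a_\rho(s)=E(s)\Big(1+\eta\sum_l\frac{\rho_l\,s}{s^2+t_l}\Big).\tag{5}$$
This is a monic polynomial of order $n$. Away from its poles, the bracket has real part at least $1$ on $\mathrm{Re}\,s\ge0$. Its poles cancel the zeros of $E$. Hence $a_\rho\in H^n$. Let $F$ consist of the $a_\rho$ with
$$\rho=(1\pm\delta\chi_i)\sigma\quad(1\le i\le k)\qquad\text{or}\qquad\rho=(1-\delta)\sigma .$$

*Tightness.* With $t=\omega^2$, we have $a_\rho(j\omega)=E(j\omega)(1-j\eta\omega\,C\rho(t))$. Each of the above measures is $(1+\delta\chi)\sigma$ with $|\chi|=1$. Near $t_l$, the function $C(\chi\sigma)-\chi(t_l)C\sigma$ is bounded. Away from the atoms, $\omega\,C(\chi\sigma)$ is bounded. So $|\omega\,C(\chi\sigma)|\le|\omega\,C\sigma|+M$ for a constant $M$ independent of $\eta$, and
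$$\Big|\frac{a_\rho(j\omega)}{a_\sigma(j\omega)}-1\Big|=\frac{\delta\eta\,|\omega\,C(\chi\sigma)|}{\sqrt{1+\eta^2\omega^2(C\sigma)^2}}\le\delta(1+\eta M).$$
Thus $F$ is $\varepsilon$-tight for small $\eta$.

*No common numerator.* Suppose $c$ is a monic common WSPR numerator. Split $c/E$ into its even and odd parts:
$$\frac{c(s)}{E(s)}=V(-s^2)+\sum_l\frac{\alpha_l\,s}{s^2+t_l},\qquad\sum_l\alpha_l=1 .$$
Here $V$ is real rational, vanishes at infinity, and has at most simple poles, located at the positive $t_l$. At $s=j\sqrt{t_l}$, the residue of the even part is imaginary or zero. Comparing residues there gives $\mathrm{Re}[c/a_\rho]=\alpha_l/(\eta\rho_l)$, so $\alpha_l>0$.

Hence $W(t)=\sum_l\alpha_l/(t-t_l)$ has one zero between each pair of consecutive atoms and no others, with $W'<0$ at each zero. The WSPR condition reads
$$V(t)+\eta\,t\,W(t)\,C\rho(t)>0\qquad(t\ge0,\ t\ne t_l).\tag{6}$$

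The function $-V/(\eta tW)$ vanishes at infinity. Its poles are simple and lie at the zeros of $W$ and, if $n$ is even, at $0$. At each of these points, $V>0$ by (6) and $(tW)'<0$. All residues are therefore positive. So the function equals $C\tau$ for a measure $\tau\ge0$ with at most $n$ atoms, and (6) becomes
$$W(t)\,C(\rho-\tau)(t)>0$$
for $t>0$ outside the atoms.

Taking $\rho=(1-\delta)\sigma$ and $t\to\infty$ gives $\|\tau\|\le1-\delta$. Taking $\rho=(1\pm\delta\chi_i)\sigma$ shows that the two numbers $C(\sigma-\tau)\pm\delta\,C(\chi_i\sigma)$ have the same sign, which gives (3). Thus $\tau$ is a screen on $(0,\infty)$, contrary to the choice of $r$. ∎

**Theorem 3** Let $K\ge1$ and $N\ge2$ be integers.

(a) If $n\ge2^{K+1}$ and $m\ge2K+1$, then $\varepsilon(n,m)\le\sqrt{2/(K+2)}$.

(b) If $n\ge2N^K$ and $m\ge2K(N-1)+1$, then $\varepsilon(n,m)\le240/(\sqrt K\ln N)$.

**Proof** We may assume that the asserted bound is less than $1$. Fix any $\delta<1$ above it, and take $N=2$ in case (a).

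Start with one atom and no patterns, for which $\nu=1$. Apply $\mathcal C\mapsto\mathcal C^{N,r}$ a total of $K$ times. The result has $N^K$ atoms and $K(N-1)$ patterns. By choosing each $r$ small enough, we obtain the bounds of Lemma 6 up to an arbitrarily small total error.

In case (a), the resulting bound on $\nu^2$ is $\max(0,1-K\delta^2/2)$, which is less than $\delta^2$. In case (b), $\lambda\ge240/\sqrt K$, so the decrement in Lemma 6(b) is at least $1/K$ and the resulting bound on $\nu$ is $0$. In both cases we reach $\nu<\delta$, and Lemma 7 gives $\varepsilon(n,m)\le\delta$. ∎

**Remark 1** These families have a common even part when $n$ is even, and a common odd part when $n$ is odd. They belong to the class solved in [4], and their convex hulls are stable. They pass the stability test in Step 1 of the algorithm of [1], but Step 3 fails for every grid.

## 5 Applications in Robust SPR Design

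The two preceding sections determine the radius.

**Theorem 4** For $n\ge3$ and $m\ge1$, put
$$\Lambda=\min\Big\{m,\ \ln n\cdot\ln\Big(2+\frac{\min(m,n)}{\ln n}\Big)\Big\}.$$
Then
$$\frac1{210\sqrt\Lambda}\le\varepsilon(n,m)\le\frac{960}{\sqrt\Lambda}.$$
If moreover $n\ge2^{(m+1)/2}$, then
$$\frac1{\sqrt m}\le\varepsilon(n,m)\le\frac2{\sqrt{m+2}} .$$

**Proof** Write $\ell=\ln n$ and $x=\min(m,n)/\ell$. The constant in Theorem 1 satisfies $\ell\le A\le4000\ell$. Also $1+2\ln^+x\le4\ln(2+x)$. Hence $\Gamma(n,\min(m,n))\le\min(m,210^2\Lambda)$, and Theorem 2 gives both lower bounds.

Theorem 3(a) is trivially valid for $K=0$ as well. Taking $K=\lfloor(m-1)/2\rfloor$ in it gives the second upper bound.

For the first upper bound, suppose first that $x<16$. Then $\Lambda\le\min(m,3\ell)$. Theorem 3(a) with $K=\min(\lfloor(m-1)/2\rfloor,\lfloor\log_2n\rfloor-1)$ gives
$$\varepsilon(n,m)^{-2}\ge\min(m,\ell)/4\ge\Lambda/12 .$$

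If $x\ge16$, take $N=\lfloor\sqrt x\rfloor$ and $K=\lfloor\ln(n/2)/\ln N\rfloor$. Since $4\le N\le n/2$, we have $1\le K\le\ell$. Thus $2KN\le2\ell\sqrt x\le\ell x\le m$, and Theorem 3(b) applies. Finally, $K\ln N\ge\frac12\ln(n/2)\ge\ell/4$ and $\ln N\ge\frac14\ln(2+x)$. So $K\ln^2N\ge\Lambda/16$. ∎

**Remark 2** The radius has order $m^{-1/2}$ for $m\le\ln n$. It has order $(\ln n\,\ln m)^{-1/2}$ for $\ln^2n\le m\le n$, and order $1/\ln n$ for $m\ge n$.

The SPR property depends only on phase. For families of unrestricted size, the same threshold holds with no assumption on the moduli.

**Theorem 5** For $n\ge3$, let $\theta(n)$ be the supremum of those $\theta\in(0,\pi/2)$ with the following property: every finite family of monic $a_i\in H^n$ that satisfies $|\arg(a_i/b)|\le\theta$ on the imaginary axis, for some monic $b\in H^n$, has a common WSPR numerator. There are absolute constants $c_1,c_2>0$ such that
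$$c_1/\ln n\le\theta(n)\le c_2/\ln n .$$

**Proof** The upper bound follows from $\theta(n)\le\arcsin\varepsilon(n,n)$ and Theorem 4.

For the lower bound, let $Z=Z_b$ and $U=\sum_{z\in Z}|\psi_z|$. Order $Z$ by real part. At each frequency, $U=|D_{Z'}|+|D_{Z\setminus Z'}|$ for one of the $n+1$ initial segments $Z'$. Apply Lemma 2 to these $2n+2$ parts, and then apply Theorem 1. This gives $\Phi\in\mathcal M(Z)$ with
$$\min(2,U)^2\le256\,\Gamma(n,2n+2)\,\Phi,\qquad\Gamma(n,2n+2)=O(\ln^2n).$$
By Lemma 1, it remains to prove that $\varphi=\arg(a_i/b)$ satisfies
$$|\varphi|\le1700\,\theta\min(2,U)\qquad\text{when }\theta\le1/8.\tag{7}$$

Let $B(\zeta)=\prod_{z\in Z}(\zeta-z)/(\zeta-\bar z)$, and define $\tilde B$ in the same way from $a_i$. On $\mathbb R$ we have $\tilde B/B=e^{2j\varphi}$, so $|\tilde B-B|\le2\theta$ throughout the upper half-plane.

On the part where $|B|>1/2$, the principal logarithm $X=\log(\tilde B/B)$ is therefore analytic, with $|X|\le8\theta$. It equals $2j\varphi$ on $\mathbb R$ and vanishes at infinity. The function $G=-\ln|B|$ is $0$ on $\mathbb R$ and $\ln2$ on the rest of the boundary. The maximum principle gives $|\mathrm{Re}X|\le12\theta G$ on this part.

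Fix $\omega$. If $U(\omega)>1/50$, then (7) is immediate. Otherwise put $r_z=|z-\omega|$, and note that $\mathrm{Im}\,z/r_z\le|\psi_z(\omega)|/2\le1/100$. Let $y>0$ and $|\zeta-\omega-jy|\le y/2$. The angle between $\zeta-\omega$ and $z-\omega$ is at least $\pi/6$, so $|\zeta-z|^2\ge(y^2+r_z^2)/30$. Hence
$$G(\zeta)=\frac12\sum_z\ln\Big(1+\frac{4\,\mathrm{Im}\zeta\,\mathrm{Im}z}{|\zeta-z|^2}\Big)\le90\sum_z\frac{y\,\mathrm{Im}z}{y^2+r_z^2}\le23U(\omega)<\ln2 .$$
Thus the whole disc lies where $|B|>1/2$. The gradient estimate for harmonic functions gives
$$|X'(\omega+jy)|\le\frac4y\sup_{\text{disc}}|\mathrm{Re}X|\le4320\,\theta\sum_z\frac{\mathrm{Im}z}{y^2+r_z^2}.$$
Integrating over $y>0$ yields $2|\varphi(\omega)|\le1080\pi\,\theta\,U(\omega)$, which proves (7). ∎

**Example 1** A single step of the construction can be checked by hand. In (5), put mass $1/2$ at each of $0$ and $1$, and take $\delta=0.9$ and $\eta=2$. This gives
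$$a_1=s^3+2s^2+s+1.9,\quad a_2=s^3+2s^2+s+0.1,\quad a_3=s^3+0.2s^2+s+0.1 .$$
For $a=s^3+\alpha s^2+s+\beta$ and $c=s^2+xs+y$, the WSPR condition is
$$(y-t)(\beta-\alpha t)+xt(1-t)>0\qquad(t\ge0).$$
Adding the condition for $a_1$ at $t=3/4$ to that for $a_2$ at $t=1/4$ gives $x>8/15$. The condition for $a_3$ as $t\to\infty$ gives $x\le0.2$. So there is no common WSPR numerator. Decreasing $\eta$ scales both bounds equally, and makes the family $\varepsilon$-tight for any prescribed $\varepsilon\in(0.9,1)$.

**Example 2** Every $0.1$-tight family with at most $99$ members has a common WSPR numerator, whatever its order. By Theorem 3(a) with $K=199$, some $0.1$-tight family with at most $399$ members, of order $2^{200}$, has none. Theorem 4 shows that the order of any $\varepsilon$-tight counterexample must grow at least exponentially in $1/\varepsilon$ as $\varepsilon\to0$, and that this growth is attained.

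Two questions remain. The first is whether $\sqrt m\,\inf_n\varepsilon(n,m)$, which lies in $[1,2]$, has a limit. The second is whether the dependence on $m$ in Theorem 4 persists when only the phases are assumed close.
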